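# A Short Proof of Strong Convergence for Consistent Proximal Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Zhu and Yao on the strong convergence of a self-adaptive viscosity algorithm for the proximal split feasibility problem in Hilbert spaces. The conditions on the parameters are theirs. As in their proof, the problem is assumed to be consistent and the algorithm is assumed not to stop. One penalty inequality, valid on the whole space, reduces the theorem to the divergence of a product. No a priori bound on the iterates, no subsequence of the iterates and no lemma on recursive inequalities is needed. We also show that consistency cannot be dropped.

**Keywords:** proximal split feasibility problem; proximal operators; viscosity method; penalty inequality; strong convergence

**MSC:** 47H09; 47H05; 47J25

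## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Given closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$.

In its proximal version, the two sets are sets of minimizers. Let $\varphi:\mathcal H_1\to\mathbb R\cup\{+\infty\}$ and $\psi:\mathcal H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The task is to find a point of the closed convex set
$$
\Gamma=\{x\in\mathcal H_1:\ x\in\operatorname{argmin}\varphi,\ Ax\in\operatorname{argmin}\psi\}. \tag{1}
$$
We call the problem *consistent* if $\Gamma\neq\emptyset$.

Fix $\epsilon>0$. The Moreau–Yosida regularization of $\psi$ is $\psi_\epsilon(y)=\min_w\{\psi(w)+\frac1{2\epsilon}\|w-y\|^2\}$, and $\operatorname{prox}_{\epsilon\psi}(y)$ is the point where this minimum is attained. The functions $\psi_\epsilon$ and $\psi$ have the same minimizers. Hence, in the consistent case, $\Gamma$ is also the solution set of
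$$
\min_{x\in\mathcal H_1}\{\varphi(x)+\psi_\epsilon(Ax)\}. \tag{2}
$$

Moudafi and Thakur [2] treated this problem with a stepsize, adapted from López et al. [3], that does not require knowledge of $\|A\|$. Shehu and Iyiola [4] proposed an explicit scheme with an anchor point. Zhu and Yao [5] modified its stopping rule and replaced the anchor by a viscosity step of the type of Marino and Xu [6]. Their strong convergence theorem [5, Theorem 1] is the subject of this paper.

**Remark 1.** In [5], $\Gamma$ is introduced as the solution set of (2), but inequalities (9) and (10) there use the description (1). Consistency is thus an implicit hypothesis of the theorem. It excludes no case in which the conclusion holds: by Proposition 1 below, if the set (1) is empty, then no infinite run of the algorithm converges strongly.

The algorithm of [5] is a hybrid steepest descent method [7,8]. Its convergence can therefore also be derived from general theorems on strongly quasi-nonexpansive operators; see Aoyama and Kohsaka [9] and Cegielski, Reich and Zalas [10, Section 6.2]. This moves the work into the proofs of those theorems.

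**Remark 2.** The shortest complete arguments that we know have four stages.

- (a) Prove that the iterates are bounded.
- (b) Derive a recursive inequality for the distance to the expected limit.
- (c) Select subsequences of the iterates along which the residual vanishes, and locate their weak cluster points by demiclosedness.
- (d) Return to the whole sequence by lemmas on real sequences.

Two such lemmas are used in [5]. Elsewhere, the usual tools are the lemmas of Xu [11] and Maingé [12], or their combined forms due to Saejung and Yotkaew [13] and He and Yang [14]. The recent analysis of Halpern iterations in $\mathbb R^n$ by Barros et al. [15, Section 3.1] also rests on boundedness and a subsequence lemma.

Our proof keeps only stage (b) and demiclosedness, and the latter is proved in a few lines. We arrange the recursive inequality so that its error term exceeds a given tolerance only on a fixed ball that misses $\Gamma$. On this ball the residual is bounded away from zero, so it eventually absorbs the error. What remains can be iterated directly.

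Several ingredients are borrowed. Estimate (10) is the standard one for this stepsize; compare [3] and [5, (11)–(12)]. Lemma 1 is a form of Browder's demiclosedness principle [16], and the construction of the limit point is classical (see [7]). The penalty inequality (13) has two close relatives. Attouch, Czarnecki and Peypouquet [17] bound a linear term against a convex penalty over the whole space, and assume that the resulting errors are summable. Kohlenbach [18] and Ferreira, Leuştean and Pinto [19] use the fact that, on a bounded set, approximate fixed points approximately satisfy the inequality characterizing the projection. Our contribution is the combination of (11) and (13), which removes stages (a) and (d) and the selection in (c). We have not seen this argument elsewhere.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Put
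$$
U=I-\operatorname{prox}_{\epsilon\varphi},\qquad V=I-\operatorname{prox}_{\epsilon\psi}.
$$
Besides Banach's contraction principle, we use three textbook facts [20].

- The zeros of $U$ and $V$ are the minimizers of $\varphi$ and $\psi$, respectively. Both operators are firmly nonexpansive: for $S\in\{U,V\}$ and all $x,y$,
$$
\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle. \tag{3}
$$
- If $C$ is nonempty, closed and convex, then
$$
z=\operatorname{proj}_C(u)\iff z\in C\ \text{ and }\ \langle u-z,w-z\rangle\le0\ \text{ for all }w\in C. \tag{4}
$$
- Every sequence in a bounded closed convex set has a subsequence converging weakly to a point of that set.

Define the residual $p$ (written $g+h$ in [5]) and the direction $v$ by
$$
p(y)=\tfrac12\|Uy\|^2+\tfrac12\|VAy\|^2,\qquad v(y)=Uy+A^*VAy.
$$
The function $p$ is continuous and its zero set is $\Gamma$. The Cauchy–Schwarz inequality gives
$$
\|v(y)\|^2\le2(1+\|A\|^2)\,p(y). \tag{5}
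$$
If $z\in\Gamma$, then $Uz=0$ and $VAz=0$, so (3) gives
$$
\langle v(y),y-z\rangle=\langle Uy,y-z\rangle+\langle VAy,Ay-Az\rangle\ge2p(y). \tag{6}
$$

**Lemma 1.** *If a bounded closed convex set $D\subset\mathcal H_1$ does not meet $\Gamma$, then there is $m>0$ such that $p\ge m$ on $D$.*

**Proof.** Otherwise there are $w_k\in D$ with $p(w_k)\to0$ and $w_k\rightharpoonup w\in D$. Since $Uw_k\to0$, (3) yields
$$
\|Uw-Uw_k\|^2\le\langle Uw-Uw_k,w-w_k\rangle\to0,
$$
so $Uw=0$. In the same way, $VAw_k\to0$ and $Aw_k\rightharpoonup Aw$ yield $VAw=0$. Thus $w\in D\cap\Gamma$, a contradiction. $\square$

## 3. Main Results

Let $A,\varphi,\psi,\epsilon$ be as in Section 1. The remaining data are as follows.

- (i) The mapping $f:\mathcal H_1\to\mathcal H_1$ is a $\mu$-contraction.
- (ii) The operator $F:\mathcal H_1\to\mathcal H_1$ is bounded and linear, and $\langle Fx,x\rangle\ge\delta\|x\|^2$ for all $x$, where $\delta>0$.
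- (iii) The constant $\gamma>0$ satisfies $\gamma\mu<\delta$.
- (iv) The parameters satisfy $\zeta_n,\vartheta_n\in(0,1)$ and $\tau_n>0$.

The algorithm of Zhu and Yao, with their intermediate point $z_n$ substituted into the last update, reads as follows.

1. Choose $x_0\in\mathcal H_1$ and start with $n=0$.
2. Put
$$
y_n=\zeta_n\gamma f(x_n)+(I-\zeta_nF)x_n. \tag{7}
$$
3. Stop if $v(y_n)=0$. (For a consistent problem, (6) then gives $y_n\in\Gamma$.)
4. Otherwise put
$$
x_{n+1}=y_n-\lambda_n\frac{p(y_n)}{\|v(y_n)\|^2}\,v(y_n),\qquad\text{where }\lambda_n=\vartheta_n\tau_n. \tag{8}
$$
5. Increase $n$ by one and return to Step 2.

**Theorem 1** (Zhu and Yao [5]). *Assume (i)–(iv), that $\Gamma\ne\emptyset$, that the algorithm does not stop, and that*

- (C1) $\zeta_n\to0$ *and* $\sum_n\zeta_n=\infty$;
- (C2) $0<\liminf_n\vartheta_n\le\limsup_n\vartheta_n<1$;
- (C3) $\liminf_n\tau_n(4-\tau_n)>0$.

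*Then the equation $z=\operatorname{proj}_\Gamma(I-F+\gamma f)z$ has exactly one solution $z$, and $x_n\to z$.*

**Proof.** Put $B=F-\gamma f$, $L=\|F\|+\gamma\mu$ and $\kappa=(\delta-\gamma\mu)/2>0$. Then $B$ is $L$-Lipschitz, (7) says that $x_n-y_n=\zeta_nBx_n$, and
$$
\langle Bx-By,x-y\rangle\ge2\kappa\|x-y\|^2\qquad\text{for all }x,y. \tag{9}
$$

*The limit point.* By (4), the fixed points of $\operatorname{proj}_\Gamma(I-tB)$ are the same for all $t>0$. For small $t$ this mapping is a contraction, since by (9) its squared Lipschitz constant is at most $1-4\kappa t+L^2t^2$. Taking $t=1$, we see that $z$ exists and is unique. Taking $t=1/\kappa$, we see that $z$ is the point of $\Gamma$ nearest to $u=z-Bz/\kappa$. Therefore the function
$$
q(y)=\|y-u\|^2-\|z-u\|^2=\|y-z\|^2+\tfrac2\kappa\langle Bz,y-z\rangle
$$
is nonnegative on $\Gamma$.

*One iteration.* We have $\lambda_n(4-\lambda_n)\ge\vartheta_n\tau_n(4-\tau_n)$, and the right side has a positive lower limit by (C2) and (C3). Expanding (8) and using first (6) and then (5), we find a constant $c>0$ such that, for all large $n$,
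$$
\|y_n-z\|^2-\|x_{n+1}-z\|^2\ \ge\ \lambda_n(4-\lambda_n)\frac{p(y_n)^2}{\|v(y_n)\|^2}\ \ge\ c\,p(y_n). \tag{10}
$$
Next we expand $\|x_n-z\|^2$ about $y_n$. Write $d_n=\|y_n-z\|$ and $s_n=\|x_n-y_n\|$. Then
$$
\begin{aligned}
\|x_n-z\|^2&=d_n^2+2\zeta_n\langle Bx_n,y_n-z\rangle+s_n^2\\
&\ge d_n^2+2\zeta_n\langle By_n,y_n-z\rangle-2L\zeta_ns_nd_n+s_n^2\\
&\ge d_n^2+4\kappa\zeta_nd_n^2+2\zeta_n\langle Bz,y_n-z\rangle-L^2\zeta_n^2d_n^2\\
&=(1+3\kappa\zeta_n-L^2\zeta_n^2)\,d_n^2+\kappa\zeta_n\,q(y_n),
\end{aligned} \tag{11}
$$
where the third line uses (9) and $(s_n-L\zeta_nd_n)^2\ge0$. For large $n$ the last coefficient of $d_n^2$ is at least $1+\kappa\zeta_n$, and so (10) gives
$$
\|x_n-z\|^2\ge(1+\kappa\zeta_n)\|x_{n+1}-z\|^2+c\,p(y_n)+\kappa\zeta_n\,q(y_n). \tag{12}
$$

*The penalty inequality.* Fix $r>0$. The set $D=\{y:q(y)\le-r\}$ is empty or a closed ball centered at $u$, and it misses $\Gamma$. By Lemma 1, $p\ge m$ on $D$ for some $m>0$. As soon as $\kappa\zeta_n\|z-u\|^2\le cm$, we have
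$$
c\,p(y)+\kappa\zeta_n\,q(y)\ge-\kappa\zeta_nr\qquad\text{for every }y\in\mathcal H_1. \tag{13}
$$
Indeed, on $D$ the left side is at least $cm-\kappa\zeta_n\|z-u\|^2\ge0$, while outside $D$ we have $p\ge0$ and $q>-r$.

By (12) and (13), there is $N$ such that
$$
(1+\kappa\zeta_n)\big(\|x_{n+1}-z\|^2-r\big)\le\|x_n-z\|^2-r\qquad(n\ge N).
$$
Hence
$$
\|x_n-z\|^2\le r+\frac{\|x_N-z\|^2-r}{\prod_{k=N}^{n-1}(1+\kappa\zeta_k)}\qquad(n>N).
$$
The product tends to infinity by (C1), so $\limsup_n\|x_n-z\|^2\le r$. Since $r>0$ was arbitrary, $x_n\to z$. $\square$

**Remark 3.** The proof uses only that $B$ is Lipschitz and strongly monotone, and it uses (C2) and (C3) only through $\liminf_n\lambda_n(4-\lambda_n)>0$. In particular, the condition $\limsup_n\vartheta_n<1$ is unnecessary. We also avoid the bound $\|I-\zeta_nF\|\le1-\delta\zeta_n$ employed in [5], which can fail under (ii). For example, if $F=\delta I+J$ on $\mathbb R^2$, where $J$ is the rotation by a right angle, then $\|I-\zeta F\|^2=(1-\delta\zeta)^2+\zeta^2$.

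The choice $f=0$, $F=I$ recovers [5, Corollary 1].

**Corollary 1.** *Let $\Gamma\neq\emptyset$, let (iv) and (C1)–(C3) hold, and replace (7) by $y_n=(1-\zeta_n)x_n$. If the algorithm does not stop, then $\{x_n\}$ converges strongly to the element of $\Gamma$ of least norm.*

It remains to justify Remark 1. The next statement is not used in the proof of Theorem 1.

**Proposition 1.** *Assume all the hypotheses of Theorem 1 except $\Gamma\ne\emptyset$. If $x_n\to x$, then $x\in\Gamma$. In particular, the problem is consistent.*

**Proof.** We have $y_n=x_n-\zeta_nBx_n\to x$. By (5) and (8),
$$
\lambda_n^2\,p(y_n)\le2(1+\|A\|^2)\,\|x_{n+1}-y_n\|^2\to0.
$$
Since $\liminf_n\lambda_n>0$ and $p$ is continuous, $p(x)=0$. $\square$

**Remark 4.** Solvability of (2) cannot replace consistency. Take $\mathcal H_1=\mathcal H_2=\mathbb R$ and $A=I$, and let $\varphi$ and $\psi$ be the indicator functions of $\{1\}$ and $\{-1\}$. Then (2) has the solution $1$, while the set (1) is empty. Here $v(y)=2y$ and $p(y)=y^2+1$. With $f=0$, $F=I$, $\zeta_n=1/(n+2)$, $\vartheta_n=1/2$ and $\tau_n=2$, the algorithm becomes
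$$
y_n=\frac{n+1}{n+2}\,x_n,\qquad x_{n+1}=\frac{y_n^2-1}{2y_n}.
$$
If $x_0$ is transcendental, then so is every $y_n$, and the algorithm never stops. By Proposition 1, $\{x_n\}$ does not converge.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Moudafi, A.; Thakur, B.S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.* **2014**, *8*, 2099–2110.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.-K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
4. Shehu, Y.; Iyiola, O.S. Strong convergence result for proximal split feasibility problem in Hilbert spaces. *Optimization* **2017**, *66*, 2275–2290.
5. Zhu, L.-J.; Yao, Y. An iterative approach to the solutions of proximal split feasibility problems. *Mathematics* **2019**, *7*, 145.
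6. Marino, G.; Xu, H.-K. A general iterative method for nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2006**, *318*, 43–52.
7. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier: Amsterdam, 2001; pp. 473–504.
8. Yamada, I.; Ogura, N. Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. *Numer. Funct. Anal. Optim.* **2004**, *25*, 619–655.
9. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
10. Cegielski, A.; Reich, S.; Zalas, R. Regular sequences of quasi-nonexpansive operators and their applications. *SIAM J. Optim.* **2018**, *28*, 1508–1532; arXiv:1710.00534.
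11. Xu, H.-K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
12. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
13. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
14. He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013**, *2013*, 942315.
15. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, **2026**.
16. Browder, F.E. Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bull. Amer. Math. Soc.* **1968**, *74*, 660–665.
17. Attouch, H.; Czarnecki, M.-O.; Peypouquet, J. Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. *SIAM J. Optim.* **2011**, *21*, 1251–1274.
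18. Kohlenbach, U. On quantitative versions of theorems due to F.E. Browder and R. Wittmann. *Adv. Math.* **2011**, *226*, 2764–2795.
19. Ferreira, F.; Leuştean, L.; Pinto, P. On the removal of weak compactness arguments in proof mining. *Adv. Math.* **2019**, *354*, 106728.
20. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, 2017.
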